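\documentclass{article}
\usepackage{natbib,booktabs,amsmath,amssymb,amsthm}
\newtheorem{thm}{Theorem}
\newtheorem{lem}{Lemma}
\newtheorem*{rmk}{Remark}
\newcommand{\cS}{\mathcal{S}}
\newcommand{\cA}{\mathcal{A}}
\newcommand{\cX}{\mathcal{X}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\Reg}{\mathrm{Reg}}

\title{Reinforcement Learning in Factored MDPs: A Short Proof of the Oracle-Efficient Regret Bounds}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We revisit PSRL and DORL, two oracle-efficient algorithms for non-episodic factored Markov decision processes (FMDPs). Xu and Tewari (2020) bounded their Bayesian and frequentist regret, respectively, by $\widetilde O(D(l+m\sqrt W)\sqrt{LT})$. We give a short, self-contained proof of both bounds, for the same algorithms and with explicit constants. The true transition law is an average of the transition laws of DORL's extended model, so the planner's solution satisfies the Bellman inequality of the true MDP. This one inequality replaces both the optimism argument and the analysis of the extended model's diameter. It also bypasses a step of the original proof that fails when the state has two or more factors.
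\end{abstract}

\section{Introduction}

Learning in a large Markov decision process (MDP) is feasible only if the process has structure. In a factored MDP \citep{boutilier2000}, each coordinate of the next state depends on a few coordinates of the current state and action. Planning remains hard, so one asks for \emph{oracle-efficient} learners, which make polynomially many calls to an FMDP planner.

\citet{osband2014} proved regret bounds for episodic FMDPs. The non-episodic case is the main result of \citet[Theorems 1 and 2]{xu2020}, who analyze PSRL (Posterior Sampling RL) and DORL (Discrete Optimism RL). Their proof follows the tabular analyses of \citet{jaksch2010} and \citet{agrawal2017}. It shows that an extended model is optimistic, shows separately that this model has small diameter, converts diameter into span, and controls the model error in $\ell_1$. \citet{rosenberg2021} extend DORL to unknown structure, with clipped rewards and a doubling schedule, and keep the division into optimism and deviation. \citet{talebi2021} obtain finer bounds for a different algorithm, which is not oracle-efficient. We know of no earlier proof of the two theorems that is simpler than the original.

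Our contributions are as follows.
\begin{enumerate}
\item We derive both theorems from a single one-step inequality. Its proof needs no stationary distributions, no bound on the diameter of the extended model, and no $\ell_1$ confidence sets.
\item The proof is self-contained apart from optional stopping and the Azuma--Hoeffding inequality. In particular, we prove the span bound, the bound for product distributions and the coverage of the confidence widths, for which the original relies on other papers.
\item We close two gaps in the original argument, described in Section~\ref{sec:disc}.
\end{enumerate}

Several ingredients are known. The lower confidence vectors and their extreme completions are due to \citet{agrawal2017}. Our averaging step is an instance of the fact that a linear function on a product of polytopes of distributions is maximized at a product of vertices; see \citet[Theorem 1]{schnitzer2025} for its use in robust planning. \citet{jaksch2010} control an optimistic span by embedding the true MDP in the extended one, and we also use their telescoping sum. The bound ``span $\le$ gain $\times$ diameter'' is due to \citet[Theorem 4]{bartlett2009}, and short proofs of such bounds are known \citep[e.g.][]{boone2025}. We use the posterior sampling identity of \citet{osband2013}, a square-root tail bound in the style of \citet{okamoto1959}, and a shift of counts familiar from delayed feedback \citep{joulani2013}. Our part is to apply the averaging to the planner's own solution, to rescale that solution, and to see that little else is then needed.

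\section{Preliminaries}

We use the setting of \citet{xu2020}. For a measure $p$ and a function $h$ on a finite set, $ph=\sum_s p(s)h(s)$. Inequalities between vectors are entrywise, and $\one_y$ is the point mass at $y$.

\subsection{Non-episodic MDP}

An MDP $M$ has finite state and action sets $\cS$ and $\cA$. At time $t$ the learner plays $x_t=(s_t,a_t)\in\cX=\cS\times\cA$, receives $r_t\in[0,1]$ with mean $R(x_t)$, and moves to $s_{t+1}\sim P(x_t)$. The initial state is arbitrary.

We say that $M$ has \emph{diameter at most $D$}, where $D\ge1$, if for all $s\ne s'$ some stationary policy leads from $s$ to $s'$ in at most $D$ steps in expectation. The optimal long-run average reward, or \emph{gain}, is $\lambda^*(M)\in[0,1]$. The regret is
\[
\Reg_T=\sum_{t=1}^T(\lambda^*(M)-r_t).
\]

\paragraph{Optimality equation and planner.} In every finite MDP of finite diameter, the equation
\begin{equation}\label{eq:opt}
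\lambda+h(s)=\max_a\{R(s,a)+P(s,a)h\},\qquad s\in\cS,
\end{equation}
has a solution $(\lambda,h)$ \citep{puterman1994}. The planner returns a policy that attains the maximum for some solution. We take the policy and the solution to be measurable functions of the planner's input. Section~\ref{sec:disc} explains why an optimal policy has to be understood in this sense.

\paragraph{Two martingale facts.} \emph{Optional stopping:} if $(X_n)$ is a supermartingale with bounded increments and $\tau$ is a stopping time of finite mean, then $\E X_\tau\le\E X_0$. \emph{Azuma--Hoeffding:} martingale differences with $|\xi_t|\le C$ satisfy $\sum_{t\le T}\xi_t\le C\sqrt{2T\log(1/\delta)}$ with probability at least $1-\delta$.

\subsection{Factored MDP}

Let $\cS=\cS_1\times\dots\times\cS_m$, and let $\cX$ also be a product of finite sets. A \emph{scope} $Z$ is a set of coordinates of $\cX$, and $x[Z]\in\cX[Z]$ is the restriction of $x$ to $Z$. In an FMDP,
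\[
P(x)=\bigotimes_{i=1}^mP_i(x),\qquad R(x)=\sum_{j=1}^lR_j(x).
\]
Here $P_i(x)$ is a distribution on $\cS_i$ that depends only on $x[Z_i^P]$, and $R_j(x)$ depends only on $x[Z_j^R]$. The reward $r_t$ is a sum of $l$ observed components in $[0,1]$, with means $R_j(x_t)$. The factors and scopes form the known structure $\mathcal G$. The integers $W$ and $L$ satisfy $|\cS_i|\le W$, $|\cX[Z_i^P]|\le L$ and $|\cX[Z_j^R]|\le L$.

\paragraph{Empirical estimates.} Episode $k$ starts at time $t_k$. Let $N_{P_i}^k(x)$ be the number of times $t<t_k$ with $x_t[Z_i^P]=x[Z_i^P]$, and let $\hat P_i^k(x)$ be the empirical distribution of the $i$th coordinate of $s_{t+1}$ over these times. Define $N_{R_j}^k(x)$ and the empirical mean $\hat R_j^k(x)$ of the $j$th reward component likewise. If there are no such times, set the count to $1$, $\hat R_j^k(x)$ to $0$, and $\hat P_i^k(x)$ to any fixed distribution. The choice of this distribution does not affect the algorithms.

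\section{Oracle-efficient Algorithms}

We recall the two algorithms, with the widths and the schedule of \citet{xu2020}.

\paragraph{Widths, floor and slack.} Fix $\rho\in(0,1]$ and put
\[
c_{P_i}^k=6m|\cS_i|\,|\cX[Z_i^P]|\,t_k/\rho,\qquad
c_{R_j}^k=6l\,|\cX[Z_j^R]|\,t_k/\rho .
\]
For $y_i\in\cS_i$, the transition and reward widths are
\begin{align*}
w_i^k(y_i\mid x)&=\min\left\{\sqrt{\frac{18\hat P_i^k(y_i\mid x)\log c_{P_i}^k}{N_{P_i}^k(x)}}+\frac{18\log c_{P_i}^k}{N_{P_i}^k(x)},\ \hat P_i^k(y_i\mid x)\right\},\\
b_j^k(x)&=\sqrt{\frac{12\log c_{R_j}^k}{N_{R_j}^k(x)}} .
\end{align*}
We call $F_i^k(x)=\hat P_i^k(x)-w_i^k(\cdot\mid x)$ the \emph{floor} and $\sigma_i^k(x)=\sum_{y_i}w_i^k(y_i\mid x)\in(0,1]$ the \emph{slack}. The floor is a nonnegative vector of total mass $1-\sigma_i^k(x)$.

\paragraph{Extended FMDP.} The extended FMDP has actions $(a,y)\in\cA\times\cS$, where the target $y$ says where each factor puts its slack. For $x=(s,a)$, its transitions and rewards are
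\begin{equation}\label{eq:ext}
\tilde P^k(x,y)=\bigotimes_{i=1}^m\big(F_i^k(x)+\sigma_i^k(x)\one_{y_i}\big),\qquad
\tilde R^k(x)=\sum_{j=1}^l\big(\hat R_j^k(x)+b_j^k(x)\big).
\end{equation}
Each of its scopes takes at most $LW$ values. Action $(a,y)$ leads to $y$ with positive probability, so the planner always applies.

\paragraph{PSRL and DORL.} Episode $k$ has length $T_k=\lceil k/L\rceil$, and the last episode is cut off at time $T$. At time $t_k$ the learner forms a model $M_k$:
\begin{itemize}
\item PSRL draws $M_k$ from the posterior distribution of $M$.
\item DORL takes $M_k$ to be the extended FMDP \eqref{eq:ext}.
\end{itemize}
It calls the planner on $M_k$ and follows the resulting policy $\pi_k$ throughout the episode. DORL discards the target $y$.

\section{Upper bounds for PSRL and DORL}

Write
\[
\Lambda=\log\frac{6(l+mW)LT}{\rho},\qquad B_\rho=(l+Dm\sqrt W)\sqrt{LT\Lambda}.
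\]

\begin{thm}[Regret of PSRL]\label{thm:1}
Let $M$ be drawn from a prior on FMDPs with structure $\mathcal G$ and diameter at most $D$. For every $T\ge1$, PSRL run with this prior satisfies
\[
\E[\Reg_T]\le40\,B_{1/T}=\widetilde O\big(D(l+m\sqrt W)\sqrt{LT}\big).
\]
\end{thm}

\begin{thm}[Regret of DORL]\label{thm:2}
Let $M$ be an FMDP with structure $\mathcal G$ and diameter at most $D$. For every $T\ge1$, with probability at least $1-\rho$, DORL satisfies
\[
\Reg_T\le42\,B_\rho=\widetilde O\big(D(l+m\sqrt W)\sqrt{LT}\big).
\]
\end{thm}

Both algorithms call the planner at most $3\sqrt{LT}$ times. The proof is in Appendices~\ref{app:main}--\ref{app:cover}. Its idea is that the event $P_i\ge F_i^k$ does two jobs. First, it lets the extended model imitate $M$ exactly by choosing its target at random, which gives optimism and the span bound together. Second, it makes the planned and true transitions share all their mass except the slack, which bounds the model error.

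\begin{rmk}
The estimates use only the number of episodes and their maximal length. Up to constants, both theorems therefore hold for any schedule with $O(\sqrt{LT})$ episodes of length $O(\sqrt{T/L})$, fixed in advance in the case of PSRL. This recovers the corresponding remark of \citet{xu2020}.
\end{rmk}

\section{Discussion}\label{sec:disc}

The table compares our argument with Appendices A--E of \citet{xu2020}. We do not treat their lower bound or their algorithm FSRL, which are separate results.

\begin{center}\small
\begin{tabular}{p{0.15\linewidth}p{0.45\linewidth}p{0.28\linewidth}}
\toprule
Step & \citet{xu2020} & This paper\\
\midrule
Optimism & A lemma on extreme dynamics, then a comparison under a stationary distribution & Inequality \eqref{eq:bell}, stopped at a fixed time\\
Span & Diameter of the extended FMDP by matrix inversion, then the span--diameter theorem & The same inequality, stopped at a hitting time\\
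Model error & Two-sided transition intervals, $\ell_1$ bounds, and a lemma of \citet{osband2014} & A common floor\\
Coverage & Hoeffding's inequality and a bound of \citet{kleinberg2008} & One bound, \eqref{eq:sqrt}\\
Counting & A split at the last episode in which a count doubles & A shift of the index\\
Noise & Two martingales & One martingale\\
\bottomrule
\end{tabular}
\end{center}

\paragraph{The choice of target.} Lemma 2 of \citet{xu2020} asserts that $\tilde P^k(x,y)h\ge P(x)h$ when $y$ maximizes $h$, and their diameter bound uses the same comparison. This holds for one factor but fails for two. Take $\cS=\{0,1\}^2$ and $P_i(x)=\hat P_i^k(x)=\one_0$, with both slacks equal to $\sigma\in(0,4/5)$. Let $h(0,0)=2$, $h(1,1)=3$, and $h=0$ elsewhere. Then
\[
\tilde P^k(x,(1,1))h=2(1-\sigma)^2+3\sigma^2<2=P(x)h.
\]
Averaging over targets removes the need to identify a good one.

\paragraph{Large optimistic rewards.} The original proof bounds the span $\max h-\min h$ of the extended model by its diameter. That step needs rewards in $[0,1]$, whereas $\tilde R^k$ is not clipped and can exceed $l$. We divide the planner's solution by $\max\{1,\lambda\}$. This avoids an extra factor of $l$ without changing the algorithm.

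\paragraph{The planner.} Some condition beyond optimal gain, such as \eqref{eq:opt}, is necessary, and it is implicit in the original span bound. Take states $0$ and $1$, with reward equal to the state. Action $a$ switches the state, so $D=1$. Action $a'$ stays at $1$, and moves from $0$ to $1$ with probability $1/T$. Always playing $a'$ has optimal gain, yet its expected regret from state $0$ is at least $T/2$. A planner allowed to return this policy would violate Theorem~\ref{thm:1} even for a point-mass prior.

\appendix

\section{Proof of Theorems \ref{thm:1} and \ref{thm:2}}\label{app:main}

\paragraph{Notation.} Let $k(t)$ be the episode containing time $t$, and let $K=k(T)$. For PSRL, the widths appear only in the analysis, and we take $\rho=1/T$. Write $B=B_\rho$ and
\[
g_k=\begin{cases}\lambda^*(M)&\text{for DORL},\\ \lambda^*(M_k)&\text{for PSRL},\end{cases}
\qquad
e_k(x)=2\sum_{j=1}^lb_j^k(x)+D\sum_{i=1}^m\sigma_i^k(x).
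\]

\paragraph{Confidence set.} An FMDP $(P',R')$ with structure $\mathcal G$ is \emph{plausible} in episode $k$ if
\[
P_i'(x)\ge F_i^k(x)\quad\text{and}\quad|R_j'(x)-\hat R_j^k(x)|\le b_j^k(x)\qquad\text{for all }i,j,x.
\]
Episode $k$ is \emph{good} if $M$ is plausible and, for PSRL, so is $M_k$. Otherwise it is \emph{bad}. The next three lemmas are proved in Appendices~\ref{app:step}--\ref{app:cover}.

\begin{lem}\label{lem:step}
In a good episode there is a function $v_k:\cS\to[0,D]$, determined by $M_k$, such that for every $s$ and $x=(s,\pi_k(s))$,
\begin{equation}\label{eq:step}
g_k+v_k(s)\le R(x)+P(x)v_k+e_k(x).
\end{equation}
\end{lem}

\begin{lem}\label{lem:sum}
On every trajectory, $K\le3\sqrt{LT}$ and $\sum_{t\le T}e_{k(t)}(x_t)\le36B$.
\end{lem}

\begin{lem}\label{lem:cover}
For every fixed $M$, with probability at least $1-\rho/2$, $M$ is plausible in all episodes.
\end{lem}

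\paragraph{Regret decomposition.} In a bad episode put $v_k=0$. Since $g_k\le1$, inequality \eqref{eq:step} then holds with $1$ added on the right. Define
\[
\xi_t=R(x_t)+P(x_t)v_{k(t)}-r_t-v_{k(t)}(s_{t+1}).
\]
Given $M$, the models formed so far and the trajectory up to $x_t$, the function $v_{k(t)}$ is fixed. Hence the $\xi_t$ are martingale differences, with $|\xi_t|\le1+D\le2D$.

Sum \eqref{eq:step} along the trajectory. The differences $v_k(s_{t+1})-v_k(s_t)$ telescope to at most $D$ in each episode. Lemma~\ref{lem:sum} bounds $DK$ by $3B$ and the sum of the errors by $36B$, so
\begin{equation}\label{eq:total}
\sum_{t=1}^T(g_{k(t)}-r_t)\le39B+\sum_{t=1}^T\xi_t+\#\{t\le T:k(t)\text{ is bad}\}.
\end{equation}

\paragraph{DORL.} The left side of \eqref{eq:total} is $\Reg_T$. By Lemma~\ref{lem:cover} and Azuma--Hoeffding, with probability at least $1-\rho$ no episode is bad and $\sum_t\xi_t\le2D\sqrt{2T\log(2/\rho)}\le3B$. This proves Theorem~\ref{thm:2}.

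\paragraph{PSRL.} Given the observations made before episode $k$, the models $M_k$ and $M$ have the same law and the set of plausible models is fixed. Therefore $\E g_k=\E\lambda^*(M)$, and by Lemma~\ref{lem:cover} episode $k$ is bad with probability at most $\rho/2+\rho/2=1/T$. Since $k(t)$ is deterministic, taking expectations in \eqref{eq:total} gives $\E[\Reg_T]\le39B+1\le40B$. This proves Theorem~\ref{thm:1}.

\section{One-step inequality (Proof of Lemma \ref{lem:step})}\label{app:step}

Let $(\lambda,h)$ be the planner's solution of \eqref{eq:opt} for $M_k$. Let $M'=(P',R')$ be $M$ for DORL and $M_k$ for PSRL. In both cases $M'$ has rewards in $[0,1]$, diameter at most $D$ and optimal gain $g_k$. We omit the superscript $k$.

\paragraph{Bellman inequality.} We claim that
\begin{equation}\label{eq:bell}
\lambda+h(s)\ge R'(x)+P'(x)h\qquad\text{for all }x=(s,a).
\end{equation}
For PSRL this is immediate from \eqref{eq:opt}. For DORL, plausibility lets us write $P_i(x)=F_i(x)+\sigma_i(x)\nu_i$ with $\nu_i$ a distribution on $\cS_i$. Draw the coordinates $y_i\sim\nu_i$ independently. By \eqref{eq:ext}, $\E_y\tilde P(x,y)=P(x)$. Now average $\lambda+h(s)\ge\tilde R(x)+\tilde P(x,y)h$ over $y$ and use $\tilde R(x)\ge R(x)$.

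\paragraph{Gain and span.} Run any stationary policy in $M'$ from $s_0=s$. By \eqref{eq:bell}, $h(s_n)+\sum_{t<n}(R'(x_t)-\lambda)$ is a supermartingale with bounded increments. So for every stopping time $\tau$ of finite mean,
\[
\E\sum_{t<\tau}R'(x_t)+\E h(s_\tau)-h(s)\le\lambda\,\E\tau .
\]
Take an optimal policy and $\tau=n$, divide by $n$, and let $n\to\infty$. This gives $\lambda\ge g_k\ge0$. Take instead a fastest policy from $s$ to $s'$, with $\tau$ the hitting time of $s'$. This gives $h(s')-h(s)\le\lambda D$. Hence
\[
v_k=\frac{h-\min h}{\max\{1,\lambda\}}
\]
takes values in $[0,D]$.

\paragraph{The action played.} Fix $s$ and let $x=(s,\pi_k(s))$. Let $\bar R\ge0$ and $\bar P$ be the mean reward and the transition law in $M_k$ of the planner's action at $s$, so that $\lambda+h(s)=\bar R+\bar Ph$. Subtract $\min h$ and divide by $\max\{1,\lambda\}$. As $g_k\le\min\{1,\lambda\}$, we obtain
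\[
g_k+v_k(s)\le\bar R+\bar Pv_k .
\]
In a good episode, $\bar R\le\sum_j(\hat R_j(x)+b_j(x))\le R(x)+2\sum_jb_j(x)$. Moreover, both $\bar P$ and $P(x)$ dominate $F=\bigotimes_iF_i(x)$, whose mass is $\prod_i(1-\sigma_i(x))\ge1-\sum_i\sigma_i(x)$. Since $0\le v_k\le D$,
\[
\bar Pv_k=Fv_k+(\bar P-F)v_k\le P(x)v_k+D\sum_i\sigma_i(x).
\]
Together these bounds give \eqref{eq:step}. \qed

\section{Sum of the widths (Proof of Lemma \ref{lem:sum})}\label{app:sum}

We have $T\ge\sum_{k<K}k/L\ge(K-1)^2/(2L)$. Thus $L(T_K-1)\le K-1\le\sqrt{2LT}$, and $K\le3\sqrt{LT}$.

Fix a transition or reward scope, and let $N_t$ be its count $N^{k(t)}(x_t)$. No episode is longer than $T_K$, so at the $u$th visit to a given value of the scope, $N_t\ge\max\{1,u-T_K\}$. A value visited $n\ge1$ times therefore contributes at most $T_K+\sum_{u\le n}u^{-1/2}\le T_K-1+2\sqrt n$ to $\sum_tN_t^{-1/2}$. There are at most $L$ values and $T$ visits in all, so Cauchy--Schwarz gives
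\begin{equation}\label{eq:count}
\sum_{t=1}^TN_t^{-1/2}\le L(T_K-1)+2\sqrt{LT}\le4\sqrt{LT}.
\end{equation}

All logarithms in the widths are at most $\Lambda$. Put $\alpha=18W\Lambda/N_{P_i}^k(x)$. Using $\sum_{y_i}\hat P_i^k(y_i\mid x)^{1/2}\le\sqrt W$, we get
\[
\sigma_i^k(x)\le\min\{1,\sqrt\alpha+\alpha\}\le2\sqrt\alpha\le9\sqrt{\frac{W\Lambda}{N_{P_i}^k(x)}},
\qquad
2b_j^k(x)\le9\sqrt{\frac{\Lambda}{N_{R_j}^k(x)}}.
\]
Applying \eqref{eq:count} to each of the $l+m$ scopes yields $\sum_te_{k(t)}(x_t)\le36B$. \qed

\section{Coverage (Proof of Lemma \ref{lem:cover})}\label{app:cover}

\paragraph{A tail bound.} Let $Y_1,Y_2,\ldots\in[0,1]$ each have conditional mean $\mu$ given the earlier ones, and let $\hat\mu_n$ be the average of the first $n$. We claim that for $\epsilon>0$,
\begin{equation}\label{eq:sqrt}
\Pr\big(|\sqrt{\hat\mu_n}-\sqrt\mu|>\epsilon\big)\le2e^{-n\epsilon^2}.
\end{equation}
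This is trivial if $\mu=0$. Otherwise, for $q>0$ choose $e^\theta=\sqrt{q/\mu}$. Markov's inequality, together with $e^{\theta Y}\le1+Y(e^\theta-1)$ and $-\theta\le e^{-\theta}-1$, gives
\[
\Pr(\theta\hat\mu_n\ge\theta q)\le\exp\big(n\mu(e^\theta-1)+nq(e^{-\theta}-1)\big)=e^{-n(\sqrt q-\sqrt\mu)^2}.
\]
Take $\sqrt q=\sqrt\mu+\epsilon$ and, if it is positive, $\sqrt q=\sqrt\mu-\epsilon$. This proves \eqref{eq:sqrt}.

\paragraph{Union bound.} Each parameter $\mu$ of $M$ is a transition entry or a mean reward component at one value of its scope. Its successive observations form a sequence as above, which we continue with the constant $\mu$ if the visits stop. Its width uses $c=6dt_k/\rho$, where $d=m|\cS_i|\,|\cX[Z_i^P]|$ for a transition entry and $d=l\,|\cX[Z_j^R]|$ for a reward. The numbers $1/d$ sum to $2$ over all parameters.

Apply \eqref{eq:sqrt} to every parameter and every $n\ge1$, with $\epsilon^2=3\log(6dn/\rho)/n$. The total failure probability is at most
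\[
\sum_{\text{parameters}}\ \sum_{n\ge1}2\Big(\frac{\rho}{6dn}\Big)^3\le\sum_{\text{parameters}}\frac{\rho}{4d}=\frac\rho2 .
\]
Suppose there is no failure, and consider a parameter observed $n\ge1$ times before episode $k$. Since $n\le t_k$, we have $2\epsilon\le\sqrt{12\log(c)/n}$. Hence
\begin{align*}
|\hat\mu_n-\mu|&\le2|\sqrt{\hat\mu_n}-\sqrt\mu|\le\sqrt{12\log(c)/n},\\
\hat\mu_n-\mu&\le2\sqrt{\hat\mu_n}\,(\sqrt{\hat\mu_n}-\sqrt\mu)\le\sqrt{12\hat\mu_n\log(c)/n}.
\end{align*}
The first line is the reward condition. The second, together with $\hat\mu_n-\mu\le\hat\mu_n$, gives $\hat P_i^k-P_i\le w_i^k$, which is the floor condition. At an unvisited value, $F_i^k=0$ and $b_j^k\ge1$, so the conditions hold there too. \qed

\end{document}
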